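\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Amf}{\mathbf{A}}
\newcommand{\Qmc}{\mathcal{Q}}
\newcommand{\mn}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{Monotone Fitting Algorithms for CQs are not Sample-Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A user who specifies a conjunctive query (CQ) by examples may expect that a further positive example never removes an answer, and that a further negative example never adds one. We prove that each of these requirements, on its own, rules out PAC learning from a polynomial sample. This holds for path-shaped targets over one binary and two unary relation symbols, and for every algorithm whose input is an unordered collection of examples, whatever its running time and hypothesis language. We also determine, up to logarithmic factors, how much non-monotonicity is needed. For targets of size $s$, any sample-efficient algorithm can be made to reverse its verdict on one example $\Omega(s/\log^3 s)$ times in expectation, by adding only positive or only negative examples. For every fixed schema and arity, a randomized sample-efficient fitting algorithm achieves $O(s\log s)$. Finally, using results of Barto and of Chen and Valeriote, we obtain a dichotomy for CQs with equality and of unbounded arity over any fixed database: either all fitting algorithms are sample-efficient, or no monotone learning algorithm is.
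\end{abstract}

\section{Introduction}

In \emph{query-by-example}, a user marks some data examples as positive and others as negative, and a \emph{fitting algorithm} proposes a query that agrees with these labels. For conjunctive queries (CQs) there are usually many such queries, and the rule for choosing among them determines how the algorithm behaves; see~\cite{survey} for a survey.

One thing we want from this rule is that it generalizes. In Valiant's model of probably approximately correct (PAC) learning~\cite{Valiant}, an algorithm is \emph{sample-efficient} if polynomially many random examples suffice for a small error on new ones. Choosing a smallest fitting CQ achieves this~\cite{IPL}. In contrast, ten Cate, Funk, Jung and Lutz showed that choosing a most-specific or a most-general fitting CQ does not~\cite{source}, extending their results on tree-shaped CQs~\cite{IJCAI}.

Extremal fittings have an advantage over smallest ones, however: they respond predictably to the user. A new positive example can only enlarge the set of answers, and a new negative example can only shrink it. We call such behavior \emph{monotone}. It is much less restrictive than extremality. Nearest-neighbor classifiers are monotone, for instance, and an algorithm that is monotone in the positive examples may use the negative ones in any way it likes. The proofs in~\cite{source} do not apply to such algorithms, as they depend on knowing which query is returned.

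This raises the question whether one can give up extremality, keep monotonicity, and generalize. We show that one cannot, and we measure how far from monotone a sample-efficient algorithm has to be. The \emph{variation} of an algorithm counts how often its verdict on a fixed example can change while examples of a single label are added. For a randomized algorithm, it is the total change in the probability of a positive verdict. Writing $s$ for the size of the target query, we prove the following.
\begin{enumerate}
  \item Any PAC learning algorithm for path CQs over one binary and two unary relation symbols needs $2^{\Omega(s^{1/3})}$ examples if it is monotone in the positive examples, or in the negative examples. This holds for constant error and confidence, and examples of size $O(s^2)$.

  \item Any sample-efficient PAC learning algorithm for these path CQs has variation $\Omega(s/\log^3 s)$, for each of the two labels. Conversely, there are randomized sample-efficient fitting algorithms with variation $O(s)$ for path CQs, and $O(s\log s)$ for all CQs of a fixed schema and arity.

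  \item Consider CQs with equality and of unbounded arity over a fixed database. If the database has few subpowers, then every fitting algorithm is sample-efficient. Otherwise, no algorithm that is monotone in the positive or in the negative examples is.
\end{enumerate}
The lower bounds need no complexity-theoretic assumptions, and the hypotheses need not be CQs or fit the sample. Hence they also apply to every query language that contains the path CQs, such as tree CQs and unions of CQs. As in~\cite{source}, the input of an algorithm is unordered, and its PAC guarantee is required for all sufficiently large samples.

Several other notions of monotonicity occur in learning theory. Inductive inference has studied learners whose hypotheses only grow~\cite{Jantke} and has counted changes of hypothesis~\cite{BF}, but for identification in the limit. Viering, Mey and Loog~\cite{VML} ask that the \emph{error} decreases with the sample size. Johny~\cite{Johny} studies when adversarially inserted correct examples hurt a learner, and rules out monotone compression schemes for a particular class. The closest classical relative of~\cite{source} is Natarajan's analysis of learning with one-sided error~\cite{Natarajan}, whereas monotone algorithms may err on both sides.

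Our proofs borrow a device from tracing attacks in data privacy~\cite{Homer,DSSUV}: a sum of random sign vectors is noticeably correlated with each summand, although it hardly changes when one is removed. The idea of shifting a vector in one of many nearly orthogonal directions also appears in the lower bounds for monotonicity testing of Fischer et al.~\cite{FLNRRS}.

\section{Preliminaries}

An \emph{instance} $I$ is a finite set of facts over a finite schema, and $\mn{adom}(I)$ is the set of its values. An \emph{example} is a pair $e=(I,\mathbf a)$ with $\mathbf a$ a tuple over $\mn{adom}(I)$. Its size is the number of facts in $I$. The \emph{size} of a CQ $q(\mathbf v) \text{ :- } \alpha_1,\dots,\alpha_\ell$ is the number $\ell$ of its atoms. The example $e$ is \emph{positive} for $q$ if some homomorphism from the atoms of $q$ to $I$ sends $\mathbf v$ to $\mathbf a$, written $q\to e$, and it is \emph{negative} otherwise.

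A \emph{collection of labeled examples} is a pair $E=(E^+,E^-)$ of finite sets of examples. A CQ $q$ \emph{fits} $E$ if all members of $E^+$ are positive and all members of $E^-$ are negative for $q$. A fitting CQ is \emph{most-specific} if it is contained in every fitting CQ, and \emph{strongly most-general} if it contains every fitting CQ~\cite{PODS}.

Let $R$ be a binary and $A,B$ unary relation symbols. The \emph{path CQ} of a word $u\in\{-1,1\}^\ell$ is
\[
  q_u(v_0) \text{ :- } R(v_0,v_1),\alpha_1(v_1),\dots,R(v_{\ell-1},v_\ell),\alpha_\ell(v_\ell),
\]
where $\alpha_i=A$ if $u_i=1$ and $\alpha_i=B$ if $u_i=-1$. It has size $2\ell$.

\subsection{PAC Learning}

Let $\Qmc$ be a class of CQs. Until Section~\ref{sec:fixed}, its members have a common schema and arity. A \emph{learning algorithm} for $\Qmc$ receives a collection $E$ that is fit by some member of $\Qmc$. It may use randomness, and it returns a \emph{hypothesis}, which is an arbitrary labeling of all examples. It is a \emph{fitting algorithm} if the hypothesis is always a member of $\Qmc$ that fits $E$. For a distribution $P$ on examples, $\mn{error}_{P,q}(h)$ is the probability that $h$ and $q$ disagree on an example drawn from $P$.

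\begin{definition}\label{def:pac}
  A learning algorithm $\Amf$ is a \emph{PAC learning algorithm} for $\Qmc$ with \emph{sample size} $m$ if the following holds for all $\delta,\epsilon\in(0,1)$, all $s,s_E\geq 1$, all $q\in\Qmc$ of size at most $s$, and all distributions $P$ on examples of size at most $s_E$. Given the collection obtained from at least $m(\frac1\delta,\frac1\epsilon,s,s_E)$ independent draws from $P$, labeled by $q$, the algorithm returns with probability at least $1-\delta$ a hypothesis $h$ with $\mn{error}_{P,q}(h)\leq\epsilon$. It is \emph{sample-efficient} if $m$ is bounded by a polynomial.
\end{definition}

This is the definition of~\cite{source}, with the schema fixed and with arbitrary hypotheses allowed. Both changes make lower bounds stronger. We assume that $m\geq 1$. Nothing below changes if collections are taken to be pairs of multisets.

\subsection{Monotonicity and Variation}

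A \emph{positive chain} is a sequence of collections $E_0,\dots,E_r$ with
\[
  E_0^+\subseteq\dots\subseteq E_r^+ \qquad\text{and}\qquad E_0^-=\dots=E_r^-
\]
such that some member of $\Qmc$ fits $E_r$, and hence every $E_i$. \emph{Negative chains} are defined by exchanging the two labels. Let $p_\Amf(E,e)$ be the probability that the hypothesis returned by $\Amf$ on input $E$ labels $e$ as positive.

\begin{definition}
  A learning algorithm $\Amf$ is \emph{monotone in the positive examples} if, for every positive chain and every example $e$, the sequence $p_\Amf(E_0,e),\dots,p_\Amf(E_r,e)$ is non-decreasing or non-increasing. The \emph{variation} of $\Amf$ on the chain at $e$ is
  \[
    \sum_{i=1}^r \bigl|p_\Amf(E_i,e)-p_\Amf(E_{i-1},e)\bigr|.
  \]
  We write $\mn{var}^+_\Amf(s)$ for its supremum over all $e$ and all positive chains whose last member is fit by a query in $\Qmc$ of size at most $s$. Monotonicity in the negative examples and $\mn{var}^-_\Amf(s)$ are defined in the same way from negative chains.
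\end{definition}

For a deterministic algorithm, the variation is the number of times that the verdict on $e$ is reversed. For a randomized one, it is a lower bound on the expected number of reversals, however the random choices of the different runs are related. Monotonicity implies that the corresponding variation is at most~$1$.

Each of the following rules is monotone in both kinds of examples:
\begin{itemize}
  \item return a most-specific fitting CQ;
  \item accept $e$ if some fitting query in $\Qmc$ does, which for the class of all CQs amounts to taking the union of a basis of most-general fittings~\cite{PODS}, when there is one;
  \item accept $e$ if all fitting queries in $\Qmc$ do;
  \item accept $e$ if it is at least as close to $E^+$ as to $E^-$, for any fixed distance;
  \item accept $e$ if a fixed negation-free Datalog program succeeds on a database that stores $e$ and the labeled examples.
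\end{itemize}
A Boolean combination of $r$ such rules has variation at most $r$.

\section{Monotonicity Precludes Sample-Efficient PAC Learning}\label{sec:lower}

The plan is to find two learning tasks that disagree about a point $x$ but produce almost the same data. In one task, $x$ is distributed like a fresh positive example, and in the other like a fresh negative example. A PAC learning algorithm must therefore give different verdicts on $x$. Yet the negative examples come from the same distribution in both tasks, and the probabilities of almost all positive examples differ by a factor of at most two. So we can turn a sample for either task into a sample for the other just by adding positive examples.

We carry this out on the Boolean cube and pass to CQs afterwards. Throughout, $t$ is an integer that exceeds a sufficiently large absolute constant, and
\[
  n=t^3,\qquad k=t^2,\qquad \theta=\exp(-t/200).
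\]
Let $\nu$ be the uniform distribution on $U=\{-1,1\}^n$. For $w\in\mathbb Z^n$, put
\[
  H_w=\Bigl\{y\in U \Bigm| \sum_{i=1}^n \sgn(w_i)\,y_i\geq t^2/10\Bigr\},
\]
where $\sgn(0)=1$. We use Hoeffding's inequality in the following form: a sum of $n$ independent variables with values in $[-c,c]$ exceeds its mean by at least $d$ with probability at most $\exp(-d^2/(2nc^2))$. In particular,
\begin{equation}\label{eq:sparse}
  \nu(H_w)\leq\theta \qquad\text{for every } w.
\end{equation}

Let $b$ be the sum of $k$ independent vectors drawn from $\nu$. Draw $x$ from $\nu$ independently, and set $a=b+x$. Let $\mu_b$ and $\mu_a$ be the product distributions on $U$ whose $i$-th coordinates have means $b_i/k$ and $a_i/(k+1)$, respectively. Call $b$ \emph{typical} if $|b_i|\leq k/2-1$ for all $i$, and $|b_i|\geq t/2$ for at least $n/2$ indices~$i$.

\begin{lemma}\label{lem:plant}
  Conditioned on $b$, the vector $x$ has distribution $\nu$. Conditioned on $a$, it has distribution $\mu_a$. The vector $b$ is typical with probability at least $1-\theta$. If $b$ is typical, then for every $x$ and both $w\in\{a,b\}$,
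  \begin{enumerate}
    \item $\mu_w(U\setminus H_w)\leq\theta$;
    \item the set $Z=\{y\in U\mid \mu_a(y)>2\mu_b(y)\text{ or }\mu_b(y)>2\mu_a(y)\}$ satisfies $\mu_w(Z)\leq\theta$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The first statement holds by independence. For the second, the pairs $(a_i,x_i)$ are independent of each other, and $a_i$ is a sum of $k+1$ independent uniform signs of which $x_i$ is one. By symmetry, $\Ex[x_i\mid a_i]=a_i/(k+1)$.

  The first condition of typicality fails with probability at most $2n\exp(-(k/2-1)^2/(2k))$. By the central limit theorem, $\Pr(|b_i|\geq t/2)$ tends to $0.617\ldots$, and so is at least $0.6$ for large $t$. By Hoeffding's inequality, the second condition then fails with probability at most $\exp(-n/50)$. The sum of these bounds is below $\theta$ for large $t$.

  Now let $b$ be typical. Under $\mu_w$, the sum in the definition of $H_w$ has mean at least
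  \[
    \frac{1}{k+1}\sum_i |w_i| \;\geq\; \frac{t^3}{2}\cdot\frac{t/2-1}{t^2+1}\;\geq\;\frac{t^2}{5}.
  \]
  It falls below $t^2/10$ with probability at most $\exp(-(t^2/10)^2/(2n))=\theta$. This proves Point~1.

  For Point~2, write $\alpha_i=a_i/(k+1)$ and $\beta_i=b_i/k$. Both lie in $[-\frac12,\frac12]$, and $|\alpha_i-\beta_i|=|x_i-\beta_i|/(k+1)\leq 2/k$. Thus
  \[
    L(y):=\ln\frac{\mu_a(y)}{\mu_b(y)}=\sum_i L_i(y_i),
    \quad\text{where}\quad
    L_i(z)=\ln\frac{1+\alpha_i z}{1+\beta_i z}\in\Bigl[-\frac4k,\frac4k\Bigr].
  \]
  Since relative entropy is non-negative, $\Ex_{\mu_b}L\leq 0\leq \Ex_{\mu_a}L$. Moreover,
  \[
    \Ex_{\mu_a}L-\Ex_{\mu_b}L=\sum_i\frac{\alpha_i-\beta_i}{2}\bigl(L_i(1)-L_i(-1)\bigr)\leq\frac{8n}{k^2}=\frac8t.
  \]
  Hence $|\Ex_{\mu_w}L|\leq 8/t$. On $Z$ we have $|L|>\ln 2$, so for large $t$ the value of $L$ differs from its mean by more than $1/2$. Hoeffding's inequality yields
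  \[
    \mu_w(Z)\leq 2\exp\bigl(-k^2/(128n)\bigr)=2\exp(-t/128)\leq\theta. \qedhere
  \]
\end{proof}

To force many reversals, we use $M$ independent copies of $b$ and add $x$ to each of them in turn. The targets are then unions of $M$ sets $H_w$. A \emph{positive $(t,M)$-encoding} in $\Qmc$ consists of an example $e_y$ for each $y\in U$, and a query $q_C\in\Qmc$ for each set of the form $C=H_{w^1}\cup\dots\cup H_{w^M}$, such that $e_y$ is positive for $q_C$ if and only if $y\in C$. In a \emph{negative $(t,M)$-encoding}, $e_y$ is instead negative for $q_C$ if and only if $y\in C$.

\begin{lemma}\label{lem:chain}
  Let $\Amf$ be a PAC learning algorithm for $\Qmc$ with sample size $m$. Suppose that $\Qmc$ has a positive $(t,M)$-encoding with queries of size at most $s$ and examples of size at most $s_E$, and that
  \[
    m(20,100M,s,s_E)\leq \frac{\exp(t/200)}{10^4M^2}.
  \]
  Then there are a positive chain and an $x\in U$ such that the variation of $\Amf$ on the chain at $e_x$ exceeds $M$. The chain uses only examples $e_y$, its first member has examples of both labels, and its last member is fit by some $q_C$. The same holds for negative encodings and negative chains.
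\end{lemma}

\begin{proof}
  We treat positive encodings. The other case follows by exchanging the two labels throughout, including in the verdicts of $\Amf$. We write $y$ in place of $e_y$. Put $m_0=m(20,100M,s,s_E)$ and $\lambda=40m_0$, so that $M^2m_0\theta\leq10^{-4}$.

  Choose $x$ from $\nu$ and, independently, $M$ independent copies $b^1,\dots,b^M$ of $b$. Let $a^j=b^j+x$. There are stages $i=0,\dots,2M$. At stage $i$, each $j\in\{1,\dots,M\}$ has a vector and a weight,
  \[
    (w_i^j,c_i^j)=
    \begin{cases}
      (b^j,1) & \text{if } i<2j-1,\\
      (a^j,2) & \text{if } i=2j-1,\\
      (b^j,4) & \text{if } i>2j-1.
    \end{cases}
  \]
  From one stage to the next, exactly one of these pairs changes. Define
  \[
    C_i=\bigcup_j H_{w_i^j},\qquad
    \pi_i=\sum_j c_i^j\,\mu_{w_i^j},\qquad
    T_i=1+\sum_j c_i^j,\qquad
    P_i=\frac{\nu+\pi_i}{T_i}.
  \]
  Note that $2\leq T_i\leq 5M$. The learning task of stage $i$ has target $q_{C_i}$ and distribution $P_i$.

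  We generate the samples for all stages together. For each $y\in U$, take exponentially distributed variables $\xi_y,\xi'_y$ of mean~$1$, independent of each other and of everything above. Let
  \[
    X_i=\{y\mid \xi_y\leq\lambda\pi_i(y)\},\qquad
    N=\{y\mid \xi'_y\leq\lambda\nu(y)\},
  \]
  and let $E_i$ be the set $X_i\cup N$, labeled according to $C_i$. Given the vectors of stage $i$, the points $y$ belong to $X_i\cup N$ independently, with probabilities $1-\exp(-\lambda T_iP_i(y))$. So $E_i$ is distributed like the collection obtained from $K$ independent draws from $P_i$, where $K$ is Poisson with mean $\lambda T_i\geq80m_0$. By Chebyshev's inequality, $\Pr(K<m_0)\leq 4/(\lambda T_i)\leq 1/20$.

  \medskip\noindent\textit{Claim 1.}
  With probability at least $9/10$, the following event $G$ occurs: $E_i=(X_i,N)$ for all $i$, the sets $X_0$ and $N$ are non-empty, and $X_0\subseteq\dots\subseteq X_{2M}$.

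  \smallskip\noindent\textit{Proof of claim.}
  Some $b^j$ is atypical with probability at most $M\theta$. Fix typical $b^1,\dots,b^M$ and any $x$. By Point~1 of Lemma~\ref{lem:plant} and by~\eqref{eq:sparse},
  \begin{align*}
    \Pr(X_i\not\subseteq C_i)&\leq\lambda\pi_i(U\setminus C_i)\leq4M\lambda\theta,\\
    \Pr(N\cap C_i\neq\emptyset)&\leq\lambda\nu(C_i)\leq M\lambda\theta.
  \end{align*}
  Since the density of $\xi_y$ is at most $1$,
  \[
    \Pr(X_{i-1}\not\subseteq X_i)\leq\lambda\sum_{y}\max\{0,\pi_{i-1}(y)-\pi_i(y)\}.
  \]
  The difference $\pi_{i-1}-\pi_i$ is $\mu_{b^j}-2\mu_{a^j}$ if $i=2j-1$, and it is $2(\mu_{a^j}-2\mu_{b^j})$ if $i=2j$. In both cases it is positive only on the set $Z$ of Lemma~\ref{lem:plant}, so the right-hand side is at most $2\lambda\theta$. Finally, each of $X_0$ and $N$ is empty with probability at most $\exp(-\lambda)$. Altogether, $G$ fails with probability at most
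  \[
    M\theta+(2M+1)\cdot5M\lambda\theta+4M\lambda\theta+2\exp(-\lambda)
    \leq 20M^2\lambda\theta+2\exp(-40).
  \]
  As $20M^2\lambda\theta=800M^2m_0\theta\leq0.08$, the claim follows.

  \medskip\noindent\textit{Claim 2.}
  Let $p_i=p_\Amf(E_i,x)$. Then $\Ex p_i>4/5$ for odd $i$, and $\Ex p_i<1/5$ for even~$i$.

  \smallskip\noindent\textit{Proof of claim.}
  Condition on the vectors $w_i^1,\dots,w_i^M$ of stage $i$, and on nothing else. This fixes $C_i$ and $P_i$. It also makes $E_i$ independent of $x$, because $E_i$ is now a function of the variables $\xi_y,\xi'_y$. By Lemma~\ref{lem:plant}, the conditional distribution of $x$ is $\nu$ if $i$ is even, and $\mu_{a^j}$ if $i=2j-1$. Either way, it is pointwise at most $T_iP_i\leq 5MP_i$.

  With probability at least $1-\frac1{20}-\frac1{20}$, we have $K\geq m_0$ and $\Amf$ returns a hypothesis of error at most $1/(100M)$ under $P_i$. Such a hypothesis mislabels $x$ with probability at most $5M/(100M)=1/20$. Hence the verdict of $\Amf$ on $x$ disagrees with $C_i$ with probability at most $3/20$. This bound persists when we remove the conditioning.

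  It remains to determine the true label of $x$. For even $i$, we have $\Pr(x\in C_i)=\Ex\,\nu(C_i)\leq M\theta$. For $i=2j-1$, Lemma~\ref{lem:plant} gives
  \[
    \Pr(x\notin C_i)\leq\Ex\,\mu_{a^j}(U\setminus H_{a^j})\leq\theta+\Pr(b^j\text{ is atypical})\leq 2\theta.
  \]
  Both bounds are below $1/20$, which proves the claim.

  \medskip
  Consider the alternating sum
  \[
    V=\sum_{i=1}^{2M}(-1)^{i+1}(p_i-p_{i-1}).
  \]
  By Claim~2, each term has expectation greater than $3/5$, so $\Ex V>6M/5$. Since $V\leq2M$ always holds, Claim~1 shows that the outcomes outside $G$ contribute at most $M/5$ to this expectation. Therefore $V>M$ for some outcome in $G$. For this outcome, $E_0,\dots,E_{2M}$ is a positive chain of the required form, and the variation of $\Amf$ on it at $x$ is at least $V$.
\end{proof}

We next construct encodings by path CQs. The query spells out the signs of the vectors $w^j$, and the example is an automaton that reads them. This is a prediction-preserving reduction in the style of Pitt and Warmuth~\cite{PW}.

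\begin{lemma}\label{lem:paths}
  The path CQs have a positive and a negative $(t,M)$-encoding with queries of size $2Mt^3$ and examples of size at most $40Mt^6$.
\end{lemma}

\begin{proof}
  For each $C$, fix a representation $C=H_{w^1}\cup\dots\cup H_{w^M}$. Let $u\in\{-1,1\}^{Mn}$ be the concatenation of the sign vectors of $w^1,\dots,w^M$, and let $q_C=q_u$.

  For $y\in U$, consider the following procedure. It reads a word in $M$ blocks of length $n$ and keeps a counter and a flag, both initially $0$. On reading the $l$-th letter of a block, it adds the product of that letter and $y_l$ to the counter. At the end of a block, it sets the flag to $1$ if the counter is at least $t^2/10$, and then resets the counter. After reading $u$, the flag is $1$ if and only if $y\in C$.

  The values of $e_y$ are the reachable configurations of this procedure. A configuration records the number of letters read, the last letter, the counter and the flag. The initial configuration is the distinguished value. Each configuration that is not final has an $R$-edge to its two successors. Each configuration that is not initial is labeled $A$ or $B$, according to whether its last letter is $1$ or $-1$. For the positive encoding, we delete the final configurations with flag $0$. For the negative encoding, we delete those with flag~$1$.

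  Every value has at most one successor with each label. A homomorphism from $q_u$ to $e_y$ must therefore follow the run on $u$, and it exists if and only if the last configuration of this run was not deleted. There are at most $1+4Mn(2n+1)\leq13Mn^2$ values, each with at most one label and two outgoing edges.
\end{proof}

\begin{theorem}\label{thm:main}
  Let $\Amf$ be a PAC learning algorithm with sample size $m$ for a class that contains the path CQs.
  \begin{enumerate}
    \item If $\Amf$ is monotone in the positive examples or in the negative examples, then
    \[
      m(20,100,s,10s^2)\geq 2^{\Omega(s^{1/3})}.
    \]
    In particular, $\Amf$ is not sample-efficient.
    \item If $\Amf$ is sample-efficient, then $\mn{var}^+_\Amf(s)$ and $\mn{var}^-_\Amf(s)$ are both $\Omega(s/\log^3s)$. This is witnessed by examples of size at most $10s^2$.
  \end{enumerate}
\end{theorem}

\begin{proof}
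  Let $s$ be large. Whenever $2Mt^3\leq s$, the encodings of Lemma~\ref{lem:paths} have queries of size at most $s$ and examples of size at most $10s^2$.

  For Point~1, take $M=1$ and $t=\lfloor(s/2)^{1/3}\rfloor$. Use the positive or the negative encoding, according to the kind of examples in which $\Amf$ is monotone. The variation of $\Amf$ on the corresponding chains is at most $1$, so the inequality assumed in Lemma~\ref{lem:chain} must fail. That is, $m(20,100,s,10s^2)>\exp(t/200)/10^4$.

  For Point~2, there is a constant $d\geq1$ such that $10^4M^2\,m(20,100M,s,10s^2)\leq s^d$ for all large $s$ and all $M\leq s$. Take $t=\lceil200d\ln s\rceil$ and $M=\lfloor s/(2t^3)\rfloor$. Then Lemma~\ref{lem:chain} applies to both encodings, and both variations exceed $M=\Omega(s/\log^3 s)$.
\end{proof}

For $M=1$, the targets in Lemma~\ref{lem:chain} are halfspaces with weights $\pm1$, and its proof uses no property of CQs. Monotone algorithms thus also need $2^{\Omega(n^{1/3})}$ examples to learn halfspaces over $\{-1,1\}^n$.

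Both main theorems of~\cite{source} can be recovered from these results. For most-specific fittings, apply Theorem~\ref{thm:main} directly. An algorithm that returns a strongly most-general fitting is unconstrained when there is none, so here we need an encoding on which one exists. Identify CQs with their canonical examples, and let $J$ be the path of length $n$ with both labels on all values except the first. By~\cite[Lemma~1]{source}, for each $y\in U$ there is an example $d_y\to J$ of polynomial size such that, for all $q\to J$,
\[
  q\not\to d_y \quad\text{if and only if}\quad q_y\to q.
\]
For $\sigma\in U$, the example $e_\sigma$ of the positive $(t,1)$-encoding in Lemma~\ref{lem:paths} maps to $J$. Moreover, $q_y\to e_\sigma$ if and only if $\sigma\in H_y$, which is equivalent to $y\in H_\sigma$. The examples $d_y$ and the queries $e_\sigma$ therefore form a negative $(t,1)$-encoding.

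Now consider a collection $E$ of examples $d_y$ that contains both labels and has a fitting CQ. Every fitting CQ maps to $J$, so it is contained in the conjunction of the $q_y$ with $d_y\in E^-$. This conjunction thus accepts $E^+$. It also rejects $E^-$, and so it is the strongly most-general fitting. It is monotone along negative chains, and Lemma~\ref{lem:chain} excludes sample efficiency.

\section{Nearly Linear Variation Permits Sample-Efficient PAC Learning}

The bound in Point~2 of Theorem~\ref{thm:main} is optimal up to logarithmic factors. To see this, it suffices to choose a random fitting query, with a bias towards short ones. This is the Gibbs algorithm~\cite{HKS}, and our analysis is the familiar weight argument that goes back to~\cite{BF}.

\begin{theorem}\label{thm:upper}
  For every fixed schema and arity, the class of all CQs has a randomized sample-efficient fitting algorithm $\Amf$ such that $\mn{var}^+_\Amf(s)$ and $\mn{var}^-_\Amf(s)$ are $O(s\log s)$. The class of path CQs has one for which they are $O(s)$.
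\end{theorem}

\begin{proof}
  Encode queries by bit strings so that, up to renaming of variables, each query of size at most $s$ has a code of length at most $\ell(s)$. We can take $\ell(s)=O(s\log s)$ in general and $\ell(s)=O(s)$ for path CQs. Give each string of length $\ell\geq1$ the probability $4^{-\ell}$. The algorithm draws independent strings until it finds the code of a fitting query in the class, and returns that query. Let $W(E)$ be the probability that a single draw succeeds on input $E$. If a query of size at most $s$ fits $E$, then $W(E)\geq4^{-\ell(s)}$. In particular, the algorithm terminates with probability~$1$.

  A query of error greater than $\epsilon$ fits $m$ random examples with probability at most $\exp(-\epsilon m)$. The expected total probability of the codes of such fitting queries is thus at most $\exp(-\epsilon m)$, and one of them is returned with probability at most $4^{\ell(s)}\exp(-\epsilon m)$. This is at most $\delta$ once $m\geq\frac1\epsilon(\ell(s)\ln4+\ln\frac1\delta)$.

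  Now let $E_0,\dots,E_r$ be a positive or negative chain whose last member is fit by a query of size at most $s$. Run the algorithm on all $E_i$ with the same sequence of random strings. The output changes at step $i$ only if the output for $E_{i-1}$ does not fit $E_i$, which has probability $1-W(E_i)/W(E_{i-1})$. The expected number of changes, and hence the variation at any example, is at most
  \[
    \sum_{i=1}^r\Bigl(1-\frac{W(E_i)}{W(E_{i-1})}\Bigr)
    \leq\sum_{i=1}^r\ln\frac{W(E_{i-1})}{W(E_i)}
    \leq\ln\frac1{W(E_r)}\leq\ell(s)\ln4. \qedhere
  \]
\end{proof}

\section{A Dichotomy for Fixed Databases}\label{sec:fixed}

The examples used so far, like those of~\cite{source}, come from specially constructed instances. Often, however, the user labels tuples of one given database. We now determine for which databases monotone algorithms generalize.

Fix a non-empty instance $D$. In this section, examples are pairs $(D,\mathbf a)$, and CQs are primitive positive formulas. They may thus use equality and have any arity, and their variables range over $\mn{adom}(D)$. The size of a CQ is its length, including the list of answer variables. Definition~\ref{def:pac} applies to distributions on tuples of the arity of the target, and we omit the constant parameter $s_E$.

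The instance $D$ has \emph{few subpowers} if there is a polynomial $p$ such that, for all $r$, the $r$-ary CQs define at most $2^{p(r)}$ different relations on $D$. This is equivalent to the existence of an edge polymorphism~\cite{BIMMVW}, and its use in learning goes back to~\cite{IMMVW}. For all other instances, we rely on the following known reduction.

\begin{theorem}[\cite{Barto,CV}]\label{thm:cv}
  Suppose that $D$ does not have few subpowers. Then there is a polynomial $p$ such that, for all $n$ and $\ell$, there are tuples $f(y)$ of a common length, one for each truth assignment $y$ to $n$ variables, with the following property. For each satisfiable propositional formula $\varphi$ in these variables of size at most $\ell$, there is a CQ $q_\varphi$ of size at most $p(n,\ell)$ such that
  \[
    y\models\varphi\quad\text{if and only if}\quad f(y)\in q_\varphi(D).
  \]
\end{theorem}

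By Barto's theorem~\cite{Barto}, the polymorphism algebra of such a $D$ generates a variety that is not congruence modular. In that case, Chen and Valeriote~\cite{CV} reduce the prediction of propositional formulas to the prediction of CQs over $D$. Theorem~\ref{thm:cv} states how their reduction translates concepts and examples; we do not need its treatment of membership queries.\footnote{The tuples $f(y)$ have a common length because they are all answers to the CQ assigned to a tautology. The reduction is unconditional. Cryptographic assumptions enter~\cite{CV} only when it is used to bound running times.}

\begin{theorem}\label{thm:dichotomy}
  Let $D$ be a fixed non-empty instance, and consider the class of all CQs with equality over $D$.
  \begin{enumerate}
    \item If $D$ has few subpowers, then every fitting algorithm is sample-efficient. This includes the algorithm that returns a most-specific fitting, which is monotone in both kinds of examples.
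    \item Otherwise, there is a $c>0$ with the following properties. Every PAC learning algorithm that is monotone in the positive or in the negative examples has $m(20,100,s)\geq2^{s^c}$ for all large $s$. Every sample-efficient PAC learning algorithm $\Amf$ has $\mn{var}^+_\Amf(s)\geq s^c$ and $\mn{var}^-_\Amf(s)\geq s^c$ for all large $s$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  For Point~1, let $p$ be a non-decreasing polynomial witnessing that $D$ has few subpowers. A target of size at most $s$ has arity at most $s$, so at most $2^{p(s)}$ relations of its arity are definable. The probability that one of them has error greater than $\epsilon$ and fits $m$ random examples is at most $2^{p(s)}\exp(-\epsilon m)$. Hence $\frac1\epsilon(p(s)+\ln\frac1\delta)$ examples suffice for every fitting algorithm.

  For Point~2, read the elements of $U$ as truth assignments. Each $H_w$ is a threshold function of $n$ literals, and so has a propositional formula of size polynomial in $n$~\cite{Majority}. A union $C$ of $M$ such sets and its complement therefore have formulas of size polynomial in $M$ and $t$. For $M\leq t$ both are satisfiable, since $H_w$ contains the sign vector of $w$, and $\nu(C)\leq M\theta<1$ by~\eqref{eq:sparse}. By Theorem~\ref{thm:cv}, there is thus a constant $d\geq 1$, depending only on $D$, such that for all $M\leq t$ there are a positive and a negative $(t,M)$-encoding with queries of size at most $t^d$.

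  Let $s$ be large and $t=\lfloor s^{1/d}\rfloor$. For a monotone algorithm, Lemma~\ref{lem:chain} with $M=1$ gives $m(20,100,s)>\exp(t/200)/10^4$. For a sample-efficient algorithm, take $M=t$. Then $10^4M^2m(20,100M,s)$ is polynomially bounded in $t$, and so is at most $\exp(t/200)$ for large $s$. By Lemma~\ref{lem:chain}, both variations exceed $t$. The two assertions follow with $c=1/(2d)$.
\end{proof}

\end{document}
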